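# Collective chaos in adaptive networks of spiking neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one excitatory population of quadratic integrate-and-fire (QIF) neurons with spike-frequency adaptation, in the thermodynamic limit. Fix any adaptation strength, any adaptation time constant, and any $N\ge2$. We prove that, for an open set of the remaining parameters, the population can emit bursts whose pulse numbers form any prescribed sequence in $\{1,\dots,N\}$. This holds for the exact firing rate equations of heterogeneous neurons with quadratic or global adaptation. It also holds for identical neurons with independent Cauchy noise in which each neuron adapts to its own spikes, a network with no known exact reduction. The parameter sets that we construct are narrow and lie at strong coupling, and we do not claim that these solutions are attracting. For sufficiently weak quadratic adaptation, we further prove that the firing rate equations have strange attractors for suitable parameters.

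## I. Introduction

The activity of an infinite population of QIF neurons with Lorentzian inputs is described exactly by two firing rate equations (FREs) [1–3]. The same equations hold if the heterogeneity is replaced by Cauchy noise [4–6].

Spike-frequency adaptation (SFA) falls outside this theory. In the standard model, each neuron has an adaptation current that increases at its own spikes, so voltage and adaptation become correlated across the population. The available FREs replace the individual currents by a population variable [7–9].

Pietras, Clusella and Montbrió [10] introduced a neuron-specific form of adaptation that does reduce exactly, called quadratic SFA (QSFA). They found macroscopic chaos in their FREs numerically, at the adaptation strengths $\beta=1/3$ and $\beta=1$, and suggested that chaos is a generic feature of adapting QIF networks. They also asked about the effect of noise. Their chaotic regime has since served as a test case for inference methods [11].

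Their suggestion raises two questions. The first is whether chaos exists at every adaptation strength. The second is whether it survives in the spike-triggered model for which QSFA is a substitute. This is not evident, since the QSFA variable filters the input of a neuron and does not respond to its spikes. The published evidence for collective chaos in QIF populations that we know of is numerical [1,10–12]. Rigorous work on neuronal mean-field equations without a reduction has established stability results and local bifurcations, see, e.g., [13,14].

Here we answer both questions positively, with chaos understood as symbolic dynamics and with Cauchy noise as the disorder in the spike-triggered network (Theorem 1). For weak QSFA we also obtain chaotic attractors (Theorem 2). In both results the mean input, the coupling and the disorder strength must be chosen suitably. The proofs use no numerical computation.

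The main new step is an estimate, uniform in time, that reduces the spike-triggered network to three equations. It combines an exact expansion over the spikes of a neuron with Harnack's inequality and the corrector method [15]. The limiting equation is a relative of Sprott's quadratic flow [16]. Our analysis of it draws on earlier ideas about chaotic bursting [17], multi-pulse orbits [18], shooting [19], and inclination flips [20,21].

Section II presents the models and the theorems. Section III derives a normal form shared by the models, Section IV proves that it is chaotic, and Section V discusses the results. The appendices contain the estimates for spike-triggered adaptation.

## II. Populations of QIF neurons with spike-frequency adaptation

### A. Three adaptation models

We measure time in units of the membrane time constant. A representative neuron obeys
$$\dot V=V^2+I-a,\qquad \tau_a\dot a=-a+\beta f. \tag{1}$$
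It spikes when $V$ reaches $+\infty$ and then restarts from $-\infty$. We write $R(t)$ for the population firing rate and $J>0$ for the coupling strength.

*Model Q (quadratic SFA).* The input $I$ is $JR$ plus a constant, which is distributed across neurons as a Lorentzian with center $\bar\eta$ and half-width $\Delta$. The adaptation is driven by $f=I-a$. With $x=\pi R$ and mean voltage $v$, the FREs of [10] are
$$\dot x=\delta+2xv,\qquad \dot v=v^2-x^2+\eta+jx-w,\qquad \tau\dot w=-w+\alpha x. \tag{2}$$
Here $j=J/\pi$ and $(\delta,\eta,\tau,\alpha)=(\Delta,\bar\eta,\tau_a,j\beta)/(1+\beta)$. The mean adaptation is $w+\beta\bar\eta/(1+\beta)$.

*Model G (global SFA).* The inputs are the same, but $f=R$. This is the simplest version of the models in [7,8]. It also gives (2), now with
$$(\delta,\eta,\tau,\alpha)=(\Delta,\bar\eta,\tau_a,\beta/\pi). \tag{3}$$
By a solution of Q or G we mean a solution of (2).

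*Model S (spike-triggered SFA).* The neurons are identical and receive independent noise, and $f$ is the neuron's own spike train. In the thermodynamic limit,
$$dV=(V^2+I-a)\,dt+\delta\,dL,\qquad da=-\frac a\tau\,dt+\kappa\,d\mathcal N, \tag{4}$$
$$I=\eta+j\pi R,\qquad R=\frac{d}{dt}\,\mathbb E\,\mathcal N(t). \tag{5}$$
Here $L$ is a standard Cauchy process and $\mathcal N$ counts the spikes of the neuron. The parameters are given by (3) and $\kappa=\pi\alpha/\tau=\beta/\tau_a$. A state of S is a joint probability law of $V$ and $a\ge0$.

### B. Main results

**Theorem 1.** *Let $\beta>0$, $\tau_a>0$ and $N\ge2$, and consider any one of the models Q, G, S. There are positive constants $R_0,R_1,\omega,T_1,T_2$ and a nonempty open set of parameters $(\bar\eta,J,\Delta)$, with $J,\Delta>0$, for which the following holds.*

*There is a continuous curve of initial states such that, for every sequence $n_1,n_2,\dots$ in $\{1,\dots,N\}$, one of these states generates a solution with*
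$$\Big|R(t)-R_0-R_1\sum_{i\ge1}\operatorname{sech}^2\omega(t-t_i)\Big|\le \frac{R_1}{10}\qquad\text{for all }t\ge0. \tag{6}$$
*Here $0<t_1\le T_2$. Each gap $t_{i+1}-t_i$ is either short, in $[10/\omega,T_1]$, or long, in $[10T_1,T_2]$. The long gaps divide the pulses into bursts, and the $k$th burst has exactly $n_k$ pulses.*

If two such rates stay within $R_1/4$ of each other, their pulse times agree to within $1/\omega$, so their burst sizes agree. The number of distinguishable rate histories therefore grows exponentially, at a rate of at least $(\log N)/(NT_1+T_2)$. In particular, the FREs have positive topological entropy.

Following [22], a *strange attractor* of a return map is a compact invariant set whose basin has nonempty interior and which contains a dense orbit with a positive Lyapunov exponent.

**Theorem 2.** *There is $\beta_0>0$ with the following property. For $0<\beta<\beta_0$ and every $\tau_a>0$, there is a smooth one-parameter family $(\bar\eta,J,\Delta)(\mu)$ such that a Poincaré map of model Q has a strange attractor for a set of $\mu$ of positive Lebesgue measure.*

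## III. Low-dimensional equations for adaptive networks

### A. Normal form of the firing rate equations

Given $x_*>0$, multiply $t$ and $\tau$ by $x_*$. Divide $x,v,V,R,j,\alpha$ by $x_*$, and divide $\eta,\delta,w,a,I,\kappa$ by $x_*^2$. Equations (2), (4) and (5) keep their form, and we work in these units from now on.

For constants $b,\gamma>0$ and $\Omega_1\in\mathbb R$, and for small $\varepsilon>0$, choose
$$\delta=\frac{\gamma\varepsilon}2,\qquad j=2+\frac{\delta^2+\varepsilon^2}2,\qquad \frac\alpha\tau=\frac{b\varepsilon^3}2,\qquad \eta=1-j+\alpha-\frac{\delta^2+\varepsilon^4\Omega_1}4. \tag{7}$$
This is possible for any $\beta$ and $\tau_a$. The third condition fixes $x_*$, and the others fix $\Delta$, $J$ and $\bar\eta$. In Q we get $\tau\asymp\varepsilon^{-3}$. In G and S we get
$$\delta\asymp\varepsilon,\qquad \kappa\asymp\varepsilon^3,\qquad \tau\asymp\varepsilon^{-3/2},\qquad \alpha\asymp\varepsilon^{3/2}. \tag{8}$$
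In all cases $\varepsilon\tau\to\infty$.

With $u=v+\delta/(2x)$, the first two FREs become
$$\dot x=2xu,\qquad \dot u=u^2-\frac{2\delta u}x+\frac{\delta^2}{4x^2}-x^2+\eta+jx-w. \tag{9}$$
Substitute
$$x=1+\tfrac12\varepsilon^2Y,\qquad u=\tfrac14\varepsilon^3P,\qquad w=\alpha+\tfrac14\varepsilon^4(\Omega-\Omega_1), \tag{10}$$
and let a prime denote the derivative with respect to $\varepsilon t$. On bounded sets,
$$Y'=P+O(\varepsilon^2),\quad P'=Y-Y^2-\Omega-\gamma P+O(\varepsilon^2),\quad \Omega'=bY-\frac{\Omega-\Omega_1}{\varepsilon\tau}. \tag{11}$$
As $\varepsilon\to0$ we obtain the normal form
$$Y'=P,\qquad P'=Y-Y^2-\Omega-\gamma P,\qquad \Omega'=bY. \tag{12}$$
We use it on the cube $\mathcal K=[-2,2]^3$.

### B. Spike-triggered adaptation

The currents that drive (12) have size $\varepsilon^4$, whereas one spike changes $a$ by $\kappa\asymp\varepsilon^3$. The fluctuations of $a$ are thus too large to be discarded. We must show that their effect averages out, for all time.

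First let the input $I(t)$ in (4) be prescribed. Define auxiliary variables by
$$\dot x=\delta+2xv,\qquad \dot v=v^2-x^2+I-w,\qquad \tau\dot w=-w+\alpha x. \tag{13}$$
In model S, $x$ need not equal $\pi R$. Start at $t_0=-\varepsilon^{-3}$ with $(x,v,w)=(1,-\delta/2,\alpha)$, with $a=\alpha$, and with $V$ Lorentzian of center $-\delta/2$ and half-width $1$. Call the input *admissible* on $[t_0,t_f]$ if
$$|I|\le10,\qquad |x-1|+|\dot x|\le3\varepsilon^2$$
on this interval.

**Proposition 1.** *Assume (8), let $\varepsilon$ be small, and set $e=\operatorname{Im}[\kappa/(\pi(2i-\delta)^2)]=O(\varepsilon^4)$. For every admissible input there are absolutely continuous functions $d_1,d_2$, depending continuously on the input, such that on $[0,t_f]$*
$$|\pi R-x|+|d_1|+|d_2|=O(\varepsilon^{2.1}),$$
$$\pi R-x=e+\dot d_1+O(\varepsilon^{4.1}),\qquad d_1=\dot d_2+O(\varepsilon^{4.1}). \tag{14}$$
*The constants do not depend on $t_f$ or on the input.*

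The proof is in Appendix B. We now use the proposition to reduce S to (12).

*Initial states.* For $|u_0|\le\varepsilon^{2.05}$, prescribe $x=1$ on $[t_0,-1]$ and $x=1+2u_0t(1+t)^2$ on $[-1,0]$. Equations (13) then determine $v$, $w$ and an admissible input on $[t_0,0]$. The resulting laws of $(V,a)$ at $t=0$ form a continuous curve of states, with
$$x(0)=1,\qquad u(0)=u_0,\qquad w(0)=\alpha+o(\varepsilon^4).$$

*Closing the loop.* For $t\ge0$ impose (5), with $\eta$ lowered by $je$ from its value in (7). By Lemma 2 in Appendix A, the solution exists, is unique, and depends continuously on $u_0$, as long as $R$ stays bounded.

The variables $x$ and $u$ now obey (9), with the value of $\eta$ from (7) and with the extra term $j(\pi R-x-e)$ in $\dot u$. We remove this term by setting
$$\hat x=x-2jd_2,\qquad \hat u=u-jd_1+2\delta jd_2.$$
Define $(Y,P,\Omega)$ by (10) with $\hat x,\hat u$ in place of $x,u$. While this point is in $\mathcal K$ and the input is admissible, we have $u=O(\varepsilon^{2.1})$. Hence (14) gives
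$$\dot{\hat x}=2\hat u+O(\varepsilon^{3.1}),\qquad \dot{\hat u}=-2\delta\hat u+\tfrac14\varepsilon^4(Y-Y^2-\Omega)+O(\varepsilon^{4.1}).$$
Together with the equation for $w$, this is (12) up to errors $O(\varepsilon^{0.1})$. Moreover,
$$\pi R=1+\tfrac12\varepsilon^2Y+O(\varepsilon^{2.1}). \tag{15}$$

The same estimates give $|x-1|+|\dot x|\le2\varepsilon^2$ and $I=1+o(1)$. Therefore neither existence nor admissibility can fail before $(Y,P,\Omega)$ leaves $\mathcal K$.

Finally, $Y(0)=o(1)$, $\Omega(0)=\Omega_1+o(1)$ and $\hat u(0)=u_0+O(\varepsilon^{2.1})$. So as $u_0$ varies, $P(0)$ sweeps continuously over any given bounded interval, once $\varepsilon$ is small.

## IV. Collective chaos in populations of QIF neurons with adaptation

### A. Arbitrary sequences of bursts

In this section $t$ denotes the time of the normal form. For $b=\gamma=\Omega=0$, system (12) has the homoclinic pulse $Y_0(t)=\frac32\operatorname{sech}^2(t/2)$, and $\int Y_0\,dt=6$. For small $b$, each pulse raises the adaptation $\Omega$, which recovers slowly between bursts. We show that the amount of recovery selects the size of the next burst.

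**Proposition 2.** *Let $N\ge2$, $\zeta_0=-3N-4$ and $\zeta_1=\zeta_0+2$. Let $b>0$ be small and $\gamma=5b+15b^2\zeta_0$. Consider a continuous family of absolutely continuous curves $(Y,P,\Omega)(t)$, indexed by a compact interval. Suppose that:*

1. *As long as a curve lies in $\mathcal K$, it is defined and satisfies (12) up to errors of at most $b^4$.*
2. *At $t=0$ we have $|Y|\le b^4$ and $|\Omega-b\zeta_1|\le b^4$. The quantity $P/b-\zeta_1$ lies in $[-1,1]$ and takes the values $-1$ and $1$ at the two ends of the family.*

*Then for every sequence $(n_k)$ in $\{1,\dots,N\}$, one curve stays in $\mathcal K$ forever and satisfies $Y(t)=\sum_iY_0(t-t_i)+o(1)$, uniformly as $b\to0$. Its pulses form bursts of sizes $n_1,n_2,\dots$. Gaps within a burst are $\asymp\log(1/b)$. Gaps between bursts, and $t_1$, are $\asymp1/b$.*

*Proof.* Constants may depend on $N$. Put
$$\xi_\pm=\frac{Y-\Omega\pm P}b,\qquad \zeta=\frac\Omega b,\qquad \rho=\max(|\xi_+|,|\xi_-|).$$
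All the orbit segments described below have $|\zeta|<20N$. In this range,
$$\xi_\pm'=\pm\xi_\pm+O\big(b(1+\rho)^2\big),\qquad \zeta'=Y+O(b^3),\qquad Y=b\Big(\zeta+\frac{\xi_++\xi_-}2\Big). \tag{16}$$

*Step 1: an almost conserved quantity.* Let $E=\frac12P^2-\frac12Y^2+\frac13Y^3+\Omega Y$. Exact solutions of (12) satisfy
$$E'=bY^2-\gamma P^2,$$
$$\big(YP+\tfrac\gamma2Y^2-\Omega^2/b\big)'=\tfrac52P^2-\tfrac12Y^2-3E,$$
$$(\Omega/b-P-\gamma Y)'=Y^2+\Omega.$$
Define
$$G=E+\tfrac{2\gamma}5\big(YP+\tfrac\gamma2Y^2-\Omega^2/b\big)+\big(\tfrac\gamma5-b\big)(\Omega/b-P-\gamma Y)-\tfrac{6\gamma^2}{25}Y^2.$$
The three identities give
$$G'=-\tfrac{6\gamma}5\big(E+\tfrac{2\gamma}5YP\big)+\big(\tfrac\gamma5-b\big)\Omega.$$
Since $\gamma/5-b=3b^2\zeta_0$ and $\Omega=O(b)$, it follows that $G'=-\frac{6\gamma}5G+O(b^3)$. This remains true in the presence of the errors $b^4$.

Hence, if $G=O(b^2)$ at some time, then $G$ changes by only $o(b^2)$ during the next $b^{-1/2}$ time units. Expanding $G$ gives
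$$3\zeta_0^2-2G/b^2=\xi_+\xi_-+3(\zeta-\zeta_0)^2+O\big(b(1+\rho)^3\big). \tag{17}$$

*Step 2: one burst.* Fix $n\in\{1,\dots,N\}$. Consider a curve that at some time has
$$\xi_+=1,\qquad \xi_-=o(1),\qquad \zeta=\zeta_0-r,\qquad 3n-1\le r\le3n+1. \tag{18}$$
Choose a large constant $K$ and a small constant $d$. In the range $K\le\rho\le d/b$, Step 1 gives $|\xi_+\xi_-|\le\rho^2/2$. So the larger of $|\xi_+|$ and $|\xi_-|$ remains the larger in this range. By (16), $\rho$ grows or decays accordingly, at an exponential rate between $1/2$ and $2$. In the range $\rho\le K$, we have $\xi_\pm'=\pm\xi_\pm+O(b)$ and $\zeta'=O(b)$.

The curve therefore reaches $\xi_+=K$ and then $\xi_+=d/b$. At that moment $\frac12P^2-\frac12Y^2+\frac13Y^3=O(b)$, so $(Y,P)$ is within $o(1)$ of the outgoing part of the homoclinic pulse. By continuous dependence, the curve follows the pulse and returns to $\xi_-=d/b$. Then $\xi_-$ decreases to $K$.

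This excursion takes a time $\asymp\log(1/b)$. It increases $\zeta$ by $\int Y\,dt+o(1)=6+O(d)+o(1)$. Since $d$ is arbitrary, the increase is $6+o(1)$. By (17), the curve arrives at $\xi_-=K$ after its $k$th pulse with
$$\zeta=\zeta_0-r+6k+o(1),\qquad \xi_+\xi_-=36k(r-3k)+o(1).$$

For $k<n$ the product is at least $71$. The curve then reaches $\xi_+=K$ in bounded time and makes another pulse. For $k=n$ the product is less than $K$ in modulus, so the curve reaches $\xi_-=1$ with
$$\xi_+=36n(r-3n)+o(1),\qquad \zeta_0+1<\zeta<-2. \tag{19}$$
The whole burst lasts $O(\log(1/b))$, so Step 1 applies throughout. All the crossings are transversal. The arrival time therefore depends continuously on the curve.

*Step 3: selecting the next burst.* Call a compact subinterval of the family a *crossing* if, at a time depending continuously on the curve,
$$\xi_-=1,\qquad |\xi_+|\le1,\qquad \zeta_0+1\le\zeta\le-2,$$
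with $\xi_+=-1$ at one end of the subinterval and $\xi_+=1$ at the other.

At $t=0$, up to $o(1)$, we have $\zeta=\zeta_1$ and $\xi_-=6N+4-\xi_+$, and $\xi_+$ runs from $-1$ to $1$. Following (16) until $\xi_-=1$ shows that the family contains a crossing.

Follow the curves of a crossing inside the box
$$B=\{|\xi_\pm|\le1,\ \ \zeta_0-3N-2\le\zeta\le-2\}.$$
In $B$ we have $-Cb\le\zeta'\le-b/2$. By (16), curves leave $B$ exactly through the bottom and the two faces $\xi_+=\pm1$, and they do so transversally. The exit time and exit point are thus continuous.

In the $(\xi_+,\zeta)$ plane, the exit point moves along three sides of a rectangle. It starts on the side $\xi_+=1$ at a height $\zeta\ge\zeta_0+1$ and ends on the side $\xi_+=-1$. So for any $n\le N$ there is a subinterval on which the exit occurs at $\xi_+=1$, with $r=\zeta_0-\zeta$ staying in $[3n-1,3n+1]$ and running from one endpoint to the other.

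These curves spend a time $\asymp1/b$ in $B$, so they leave with $\xi_-=O(b)$. They satisfy (18) and emit exactly $n$ pulses. By (19), the subinterval then contains a new crossing.

Repeating the construction with $n=n_1,n_2,\dots$ gives nested compact intervals. A curve in their intersection has the required bursts. Outside the parts of the pulses that follow $Y_0$ we have $Y=O(d)$, which gives the stated approximation. ∎

**Proof of Theorem 1.** Fix $b$ small enough for Proposition 2, for the error bound in (6), and for the required separation of short and long gaps. Take $\Omega_1=b\zeta_1$ in (7), and then take $\varepsilon$ small.

For Q and G, the hypotheses of Proposition 2 follow from (11). For S they follow from Section III B, after restricting $u_0$ to a subinterval. Equations (10) and (15) then give (6), with
$$R_0=\frac{x_*}\pi,\qquad R_1=\frac{3\varepsilon^2x_*}{4\pi},\qquad \omega=\frac{\varepsilon x_*}2.$$
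Changing $\eta$, $j$ and $\delta$ by at most $\varepsilon^5$, at fixed $x_*$, adds only $O(\varepsilon)$ to the errors in (12). The conclusion therefore holds on an open set of $(\bar\eta,J,\Delta)$. ∎

### B. Strange attractors for weak QSFA

Besides Fenichel theory [23], we use two known results.

* **Palis–Takens** [24, §6.3]. Let a family of planar diffeomorphisms be sufficiently $C^3$-close, on a large compact set, to $(\tilde x,\tilde y)\mapsto(\mu+\tilde x^2,\tilde x)$. Then for some $\mu$ near $-2$, its saddle near $(2,2)$ has a quadratic homoclinic tangency that unfolds with nonzero speed.
* **Mora–Viana** [22]. Let a $C^\infty$ family of surface diffeomorphisms unfold such a tangency, at an area-contracting saddle with nonresonant multipliers. Then it has strange attractors for a set of parameters of positive measure.

**Proof of Theorem 2.** In (7) take $\Omega_1=0$, and impose $1/(\varepsilon\tau)=bm$ with $m$ near $3$. This condition is equivalent to $j\beta/(1+\beta)=\varepsilon^2/(2m)$. It determines $\varepsilon$, which tends to zero with $\beta$, independently of $\tau_a$.

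Write $\gamma=5b\Gamma$. As $\beta\to0$, system (11) converges, with all derivatives in the variables and in $(\Gamma,m)$, to
$$Y'=P,\qquad P'=Y-Y^2-\Omega-5b\Gamma P,\qquad \Omega'=b(Y-m\Omega). \tag{20}$$

*Step 1: a degenerate homoclinic orbit.* For $b=0$, system (20) has a curve of saddles $(\sigma,0,\sigma-\sigma^2)$, with $\sigma$ near $0$. Each has the homoclinic orbit $Y-\sigma=l^2Y_0(lt)$, where $l=\sqrt{1-2\sigma}$. Along this orbit,
$$\int P^2dt=\tfrac65l^5,\qquad \int(Y-\sigma)^2dt=6l^3,\qquad \int(Y-\sigma)\,dt=6l.$$

For small $b$, the saddles continue to a slow manifold $\mathcal M$ through the origin, with any prescribed finite smoothness. The energy $E$, measured relative to the saddle with the same $\Omega$, changes at the rate $-\gamma P^2+\Omega'(Y-\sigma)$. The splitting of $W^u(\mathcal M)$ and $W^s(\mathcal M)$, divided by $b$, therefore converges smoothly to the Melnikov function
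$$6l\,\big[(1-\Gamma)+(4\Gamma-1-m)\sigma+(m-4\Gamma)\sigma^2\big].$$
At $(\Gamma,m)=(1,3)$ this equals $-6l\sigma^2$. The two parameters vary its value and its slope at $\sigma=0$ independently.

By the implicit function theorem, for small $b$ there is $(\Gamma,m)$ near $(1,3)$ at which the origin has a homoclinic orbit. The manifolds $W^u(\mathcal M)$ and $W^s(\mathcal M)$ are quadratically tangent along it, and the two parameters still unfold value and slope.

This orbit is not in the strong stable manifold of the origin. If it were, we would have $|Y|+|\Omega|\le Ce^{-|t|/2}$ uniformly in $b$. The last equation of (20) would then give $\int e^{bmt}Y\,dt=0$, whereas this integral would tend to $6$.

The eigenvalues at the origin are $1-3b$, $-1-3b$ and $-2b$, up to $O(b^2)$. We now fix a small $b$.

*Step 2: the return map.* Straighten $W^u(\mathcal M)$ and $W^s(\mathcal M)$, and rescale time so that the unstable rate is $1$. Then straighten the fibers, and linearize the flow on $\mathcal M$. Close to the origin this gives
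$$y_u'=y_u,\qquad y_s'=-\Lambda(y)\,y_s,\qquad y_c'=-\theta y_c+y_uy_s\,k(y),$$
with $\Lambda>1+b$ and $0<\theta<1/4$. After scaling the axes, the homoclinic orbit leaves through $y_u=1$. It returns through $y_s=1$, at a point with $y_c\ne0$.

An orbit entering at $(y_u,y_c)=(X,Z)$, with $X>0$ small, leaves after a time $\log(1/X)$ at
$$y_s=O(X^{1+b}),\qquad y_c=X^\theta Z+O(X). \tag{21}$$
Here we used $y_uy_s\le X$.

The derivatives of both $O$-terms, up to order four in $\log X$, $Z$ and the parameters, obey the same bounds up to powers of $\log(1/X)$. To see this, use the variables $(\log y_u,y_c,\log y_s)$. The variational equations are triangular up to entries $O(X)$, and their diagonal entries are bounded above by $C(X+e^{-t})$. Their solutions thus grow at most polynomially during the passage.

The map from the exit section back to the entry section is a diffeomorphism. By Step 1, its first component is
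$$X=D_0+C_0(y_c-c)^2+O(|y_c-c|^3)+O(y_s),\qquad C_0\ne0,$$
where $(D_0,c)$ are local coordinates in the parameter plane. Since the map is a diffeomorphism, its second component has $C_1=\partial Z/\partial y_c\ne0$ at the tangency.

For small $X_0>0$, choose $D_0^*$, $c$ and $Z_*$ so that $(X_0,Z_*)$ is a fixed point of the return map whose orbit exits at $y_c=c$. By (21), the contraction principle solves these three equations, and $Z_*$ stays away from zero. Put $h=X_0^{1-2\theta}/(C_0\theta^2Z_*^2)$ and rescale:
$$X=X_0(1+h\tilde x),\qquad Z=Z_*+C_1\theta Z_*X_0^\theta h\tilde y,\qquad D_0=D_0^*+X_0h\mu.$$
By (21), at the exit $y_c-c=X_0^\theta h\,(\theta Z_*\tilde x+o(1))$, and $y_s$ varies by $o(X_0|h|)$. Both estimates hold in $C^3$ on bounded sets of $(\tilde x,\tilde y,\mu)$. As $X_0\to0$, the return map therefore converges in $C^3$ to $(\mu+\tilde x^2,\tilde x)$.

*Step 3: the attractors.* The Palis–Takens result gives a tangency for every small $X_0$, depending continuously on $X_0$. The multipliers of the saddle tend to $4$ and $0$ as $X_0\to0$. We can thus fix a compact interval of small $X_0$ at whose endpoints the ratio of the logarithms of their moduli takes different values.

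These properties persist for the FREs with small $\beta$. For each such $\beta$ the ratio is irrational at some $X_0$, so the saddle is nonresonant there. The FREs are analytic, and the Mora–Viana theorem applies along any line in the $(\Gamma,m)$ plane transverse to the curve of tangencies. ∎

## V. Conclusions

Without adaptation, the FREs of a single population with instantaneous synapses are planar and cannot be chaotic. Theorem 1 shows that any amount of adaptation makes chaos possible, as suggested in [10]. The effect does not depend on the quadratic adaptation law or on the existence of an exact reduction. Quadratic, global and spike-triggered adaptation share the normal form (12).

The normal form also identifies the mechanism. When the disorder is weak relative to the squared firing rate, spike synchrony gives the population rate an inertia, represented by $P$. Recurrent excitation turns this into a homoclinic pulse. Adaptation accumulates over the pulses of a burst, and the length of the following pause depends sensitively on how the burst ends.

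The construction is asymptotic, so its parameter sets are narrow and the relative modulation of the rate is small. It does not certify the particular parameter values simulated in [10]. We have not treated finite networks, or spike-triggered adaptation with quenched heterogeneity in place of noise. Whether model S has a chaotic attractor also remains open.

## Appendix A: An exact expansion over spikes

Between spikes, $V-\delta L$ solves a Riccati equation, so (4) defines a process on the projective line. If $|I|\le M$, its spike count is dominated by that of a neuron with $a=0$ and $I=M$. That neuron is a renewal process, so all exponential moments of the count are finite.

Call a neuron *frozen* at time $\sigma$ if its adaptation receives no further increments and only decays. The Cauchy generator acts as $i\delta\,\partial_V$ on functions that are holomorphic in the upper half-plane and grow at most logarithmically. Consequently [4–6], the voltage of a frozen neuron is Lorentzian with center $\operatorname{Re}W$ and half-width $\operatorname{Im}W$, and its firing rate is $\operatorname{Im}W/\pi$. Here $W=W(t;\sigma,V,a)$ solves
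$$\dot W=W^2+I-ae^{-(t-\sigma)/\tau}+i\delta,\qquad W(\sigma)=V. \tag{A1}$$
A Lorentzian initial law corresponds to a complex initial value. We write $W=-\dot p/p$, where $p$ solves the associated linear second-order equation.

**Lemma 1.** *Let $|I|\le M$, $\delta\le1$, $a\ge0$ and $c>0$. The constants $C$ below depend only on $M$ and $c$.*

*(a) For $t\ge\sigma+c$, we have $(1+|W|^2)/\operatorname{Im}W\le C(1+a)^2/\delta$.*

*(b) If $V=\infty$, then $\operatorname{Im}W(t)\le C/\delta$, and $|p(t')|\le C|p(t)|/\delta$ for $\sigma\le t'\le t$.*

*(c) For two solutions of the differential equation in (A1), the quantity $|W_1-W_2|^2/(\operatorname{Im}W_1\operatorname{Im}W_2)$ has logarithmic derivative $-\delta/\operatorname{Im}W_1-\delta/\operatorname{Im}W_2$.*

*Proof.* Direct differentiation gives (c), as well as
$$\frac d{dt}\big(|p|^2\operatorname{Im}W\big)=\delta|p|^2.$$
Since $|\ddot p|\le C(1+a)|p|$, Sobolev's inequality bounds $|p|^2+|\dot p|^2$ by $C(1+a)^2\int|p|^2$ on any interval of length $c$. This proves (a).

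For (b), let $\sigma_1$ be the first time at which the adaptation is at most $M+1$. Before $\sigma_1$, $\operatorname{Re}W$ cannot cross $-1/2$ from below. It then stays negative until $\sigma_1+c'$, for some $c'=c'(M)>0$. Up to that time $|p|$ increases and $\operatorname{Im}W\le C\delta$.

At later times, (a) applied from $\sigma_1$ gives $\operatorname{Im}W\le C/\delta$. Hence $\int_\sigma^t|p|^2\le C|p(t)|^2/\delta^2$, and Sobolev's inequality completes the proof. ∎

Let $\nu(\sigma,da)\,d\sigma$ be the expected number of spikes in $d\sigma$ for which the adaptation just before the spike lies in $da$. We use two kinds of observable:

* If $H$ is the Poisson extension of a bounded function $\varphi$, put $\langle H\rangle(t)=\mathbb E\varphi(V(t))$.
* If $H=\operatorname{Im}$, put $\langle H\rangle(t)=\pi R(t)$.

For $t>t_*$, we claim that
$$\begin{aligned}\langle H\rangle(t)={}&\mathbb E\,H\big(W(t;t_*,V(t_*),a(t_*))\big)\\&+\int_{t_*}^t d\sigma\int\nu(\sigma,da)\,\Big[H\big(W(t;\sigma,\infty,a+\kappa)\big)-H\big(W(t;\sigma,\infty,a)\big)\Big].\end{aligned} \tag{A2}$$

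To prove this, consider copies of the neuron with the same noise. In copy $k$, only the first $k$ spikes after $t_*$ increment the adaptation. Copy $0$ gives the first term. Copies $k$ and $k-1$ agree until the $k$th spike. From then on both are frozen, with adaptations $a+\kappa$ and $a$.

Apply the strong Markov property at that spike and sum over $k$. The sum telescopes, and the domination of the spike counts justifies the limit. For $H=\operatorname{Im}$ the argument is applied to expected spike counts, and Lemma 1(b) shows that these have a density.

The identity remains valid if the observable is multiplied by a bounded function of the adaptation at time $t$. On the right-hand side, that function is evaluated at the adaptation of each frozen neuron.

**Lemma 2.** *Take the initial state at $t_0$ from Section III B. On bounded time intervals and for $|I|\le M$, the rate $R$ is continuous, and two inputs give rates with*
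$$|R_1(t)-R_2(t)|\le C_\varepsilon\int_{t_0}^t|I_1-I_2|\,dt'.$$
*The law of $(V,a)$ depends continuously on $t$ and on the input. If (5) is imposed for $t\ge0$, there is a unique solution, depending continuously on the earlier input, for as long as $R$ stays bounded.*

*Proof.* With $t_*=t_0$, the weighted version of (A2) is a linear Volterra equation for the measure $\nu(t,\cdot)$. Its source term comes from a single Lorentzian. Its kernel is bounded in total variation by Lemma 1(b), and $R$ is continuous by dominated convergence.

For two inputs,
$$W_1(t)-W_2(t)=\int_\sigma^t(I_1-I_2)(t')\,\frac{p_1(t')p_2(t')}{p_1(t)p_2(t)}\,dt'.$$
By Lemma 1(b), the kernel is thus Lipschitz with respect to the $L^1$ norm of the input, uniformly in $a$. Gronwall's inequality gives the stated bound for $\nu$, and hence for $R$. Continuity of the law follows from (A2). The last assertion follows by Picard iteration. ∎

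## Appendix B: Proof of Proposition 1

We call a quantity *negligible* if it is smaller than every power of $\varepsilon$.

### 1. Co-moving variables

Put
$$U=\frac{V-v}x,\qquad q=a-w,\qquad s=\int_0^tx\,dt',\qquad g=\frac\delta{x^2},\qquad \varrho=\frac{\pi R}x.$$
In this appendix a prime means $d/ds$. The common input cancels between (4) and (13), leaving
$$dU=\Big(1+U^2-gU-\frac q{x^2}\Big)ds+g\,dL_s,\qquad dq=-\frac{q\,ds}{\tau x}+\kappa\Big(d\mathcal N-\frac{ds}\pi\Big). \tag{B1}$$
Admissibility gives $|g-\delta|+|g'|=O(\varepsilon^3)$ and $w-\alpha=O(\varepsilon^{3.5})$.

Let $\lambda=2i-\delta$ and $z=(U-i)/(U+i-\delta)$. The closed upper half-plane maps onto a disk that contains $0$. A spike corresponds to the boundary point $z=1$. On holomorphic functions, the generator of $U$ is
$$\Big[(U-i)(U+i-g)-\frac q{x^2}\Big]\partial_U=\Big[\lambda z-(g-\delta)z(1-z)-\frac{q(1-z)^2}{\lambda x^2}\Big]\partial_z. \tag{B2}$$

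Define the phase $\Theta=\operatorname{Im}\log(1-z)$, which equals $\arctan(U-\delta)$ plus a constant. It drops by $\pi$ at each spike. Itô's formula gives
$$d\Theta+\pi\,d\mathcal N=\Big[1+(g-\delta)\operatorname{Im}z+\frac q{x^2}\operatorname{Im}\frac{1-z}\lambda\Big]ds+dM_s. \tag{B3}$$
Since $\Theta$ is bounded and Lipschitz in $U$, the martingale $M_s$ has jumps of at most $\pi$, and its predictable quadratic variation grows at a rate $O(\delta)$.

### 2. Concentration of the adaptation variable

By (B1) and (B3), the variable $\hat q=q+\kappa\Theta/\pi$ satisfies
$$d\hat q=-m_s\hat q\,ds+O(\kappa/\tau)\,ds+\frac\kappa\pi\,dM_s,\qquad \frac1{2\tau}\le m_s\le\frac2\tau.$$
Let $Q=\hat q/\varepsilon^{2.75}$. Its jumps are $o(1)$, and its predictable quadratic variation grows at a rate $O(\kappa^2\delta\varepsilon^{-5.5})=O(1/\tau)$. Therefore
$$\tau(\mathbb E\cosh Q)'\le\mathbb E\big[-\tfrac12Q\sinh Q+C\cosh Q\big]\le C'-\mathbb E\cosh Q.$$
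Since $q=0$ initially, at all times
$$\mathbb E\exp\big(|q|/\varepsilon^{2.75}\big)\le C. \tag{B4}$$

Call a value $a$ *good* if $|a-\alpha|\le2\varepsilon^{2.7}$. The adaptation only jumps upward and decays at a rate $O(1/\tau)$. So it is good throughout a unit interval whenever $|a-\alpha|\le\varepsilon^{2.7}$ at both ends. Also, the number of spikes in the interval is at most $2/\kappa$ times the final value of $a$. By (B4), the expected number of spikes per unit time at which $a$ is not good is negligible.

### 3. The co-moving law is almost stationary

We claim that, for $s\ge-\varepsilon^{-3}/2$ and any bounded Lipschitz function $\varphi$,
$$\varrho(s)=\text{const}+O(\varepsilon^{2.1}),\qquad \mathbb E\varphi(U)=\text{const}+O(\varepsilon^{2.1}). \tag{B5}$$

We may replace $U$ by $U-(g-\delta)/2$, at a cost $O(\varepsilon^3)$. In this shifted variable, the Lorentzian parameter of a frozen neuron obeys
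$$W'=(W-i)(W+i-\delta)+F(s),\qquad F=\frac{w-a_{\rm fr}}{x^2}+O(\varepsilon^3). \tag{B6}$$
Here $a_{\rm fr}$ is its decaying adaptation, and the term $O(\varepsilon^3)$ is the same for all neurons. We apply (A2) in these variables on the window $[s-T,s]$, with $T=\varepsilon^{-1.6}$. The observable $H=\operatorname{Im}$ now gives $\varrho$. For the other observables we may assume that $\varphi$ is real and positive.

*The first term of (A2).* Values of $a(s-T)$ that are not good contribute negligibly, by (B4) and Lemma 1(a). For good values, $a_{\rm fr}$ is negligible on the second half of the window, since $T/\tau\asymp\varepsilon^{-0.1}$. There, the deviation $D$ of the unshifted Lorentzian parameter from $i$ satisfies
$$D'=(\lambda+D)D-(g-\delta)D+\alpha+O(\varepsilon^{3.5}).$$
Let $D_*=O(\alpha)$ be the small root of $(\lambda+D)D+\alpha=0$. We have $\operatorname{Re}\lambda=-\delta$ and $\alpha\ll\delta$. So the solution started at $D_*$ stays within $O(\varepsilon^{3.5}/\delta)=O(\varepsilon^{2.5})$ of $D_*$.

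By Lemma 1(a) and (c), the frozen neuron is negligibly close to this solution at time $s$. The first term is therefore a constant $c_H$ plus $O(\varepsilon^{2.5})$.

*The second term of (A2).* Spikes at which $a$ is not good contribute negligibly, by Lemma 1(b). Consider a spike at time $\sigma$. Regard the solution of (B6) with $W(\sigma)=\infty$ as a function of an arbitrary complex $F\in L^\infty[\sigma,s]$.

On the ball $\|F\|<\delta$, the value $W(s)$ is holomorphic in $F$ and lies in the upper half-plane. So $H(W(s))$ is a positive pluriharmonic function of $F$. Let $H_0(s-\sigma)$ be its value at $F=0$. By Harnack's inequality and interior estimates, its first and second derivatives on $\|F\|\le\delta/2$ are bounded by $CH_0/\delta$ and $CH_0/\delta^2$.

Moreover, $\int_0^TH_0=O(T)$. This is clear for bounded $H$. For $H=\operatorname{Im}$ it follows from the explicit solution $W=\delta/2-p'/p$, with $p=\sin[(1+i\delta/2)(s-\sigma)]$.

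At a spike with good $a$, the function $F$ equals
$$\alpha\big(1-e^{-(\cdot-\sigma)/\tau}\big)+O(\varepsilon^{2.7}),$$
and the increment $\kappa$ changes it by $-\kappa e^{-(\cdot-\sigma)/\tau}+O(\varepsilon^5)$. All these functions are much smaller than $\delta$. Let $K_H(s-\sigma)$ be the bracket in (A2) with the two $O$-terms omitted. The derivative bounds give
$$|K_H|\le C\varepsilon^2H_0,\qquad |\text{bracket}-K_H|\le C\Big(\frac{\kappa\,\varepsilon^{2.7}}{\delta^2}+\frac{\varepsilon^5}\delta\Big)H_0\le C\varepsilon^{3.7}H_0.$$

*Combining the terms.* The total spike intensity is $\varrho/\pi$. We obtain
$$\langle H\rangle(s)=c_H+\frac1\pi\int_{s-T}^sK_H(s-\sigma)\varrho(\sigma)\,d\sigma+O(\varepsilon^{2.1})\Big(1+\sup_{[s-T,s]}\varrho\Big), \tag{B7}$$
where $\|K_H\|_{L^1}=O(\varepsilon^{0.4})$.

Take $H=\operatorname{Im}$, and let $\varrho_c$ be the constant solution of (B7) without the error term. Then
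$$|\varrho(s)-\varrho_c|\le\tfrac12\sup_{[s-T,s]}|\varrho-\varrho_c|+C\varepsilon^{2.1}.$$
On the first window, $\varrho$ is bounded by a power of $1/\varepsilon$. This follows from (A2), Lemma 1(b) and the bound on spike counts above. The number of windows that pass before $s=-\varepsilon^{-3}/2$ is of order $\varepsilon^{-1.4}$. Iterating the inequality proves the first part of (B5), and (B7) then gives the second.

### 4. Averaging

For a holomorphic function $\psi(z)$ with $\psi(0)=0$, define
$$\mathcal J\psi=\int_0^z\frac{\psi(y)}{\lambda y}\,dy,\qquad \psi^\sharp=\frac{(1-z)^2\psi}{\lambda^2z}.$$
Let $\ell=\log(1-z)$ and $\psi_1=\ell^\sharp-\ell^\sharp(0)$. We need only the functions
$$z,\qquad (1-z)\ell,\qquad \mathcal J\ell,\qquad \psi_1,\qquad \mathcal J\psi_1. \tag{B8}$$
Each vanishes at $z=0$, is continuous at $z=1$, and is bounded and Lipschitz in $U$, uniformly in $\varepsilon$.

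Applying (B2) to $\mathcal J\psi$ gives
$$\mathbb E\psi=(\mathbb E\mathcal J\psi)'+\frac{g-\delta}\lambda\,\mathbb E[(1-z)\psi]+\frac{\mathbb E[q\psi^\sharp]}{x^2}. \tag{B9}$$
The imaginary part of this identity also holds for $\psi=\ell$.

Average (B9) and the expectation of (B3) over $[-\varepsilon^{-3}/2,0]$, and use (B4). This identifies the constants in (B5). For $s\ge-\varepsilon^{-3}/2$ and every $\psi$ in (B8), we get
$$|\varrho-1|+|\mathbb E\Theta|+|\mathbb E\psi|=O(\varepsilon^{2.1}). \tag{B10}$$

Next, (B1) gives $(\mathbb Eq)'=-\mathbb Eq/(\tau x)+\kappa(\varrho-1)/\pi$, while (B3) gives $\varrho-1=-(\mathbb E\Theta)'+O(\varepsilon^{2.75})$. Integrating from $-\varepsilon^{-3}/2$, we find for $s\ge0$
$$\mathbb Eq=O(\kappa\varepsilon^{2.1}+\kappa\tau\varepsilon^{2.75})=O(\varepsilon^{4.25}). \tag{B11}$$

Now apply Itô's formula to $q\,\mathcal J\psi$, for $\psi=z$ and $\psi=\psi_1$. The spikes and the constant drift of $q$ contribute $(\kappa/\pi)(\varrho\,\mathcal J\psi(1)-\mathbb E\mathcal J\psi)$. Apart from $\mathbb E[q\psi]$, the remaining terms are $O(\mathbb E|q|/\tau+\varepsilon^3\mathbb E|q|+\mathbb Eq^2)$. By (B4) and (B10),
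$$\mathbb E[q\psi]=(\mathbb E[q\,\mathcal J\psi])'-\frac\kappa\pi\,\mathcal J\psi(1)+O(\varepsilon^{4.25}). \tag{B12}$$
In particular, $\chi=\mathbb E[qz]+\kappa/(\pi\lambda)$ satisfies $\chi=O(\varepsilon^{2.75})$ and $\chi=\chi'/\lambda+O(\varepsilon^{4.25})$.

Define
$$d_1=-\mathbb E\Theta-\operatorname{Im}\Big[\frac\chi{\lambda^2}+\frac\kappa\pi\,\mathcal J\psi_1(1)\Big],\qquad d_2=-\operatorname{Im}\Big[\mathbb E\mathcal J\ell+\mathbb E[q\,\mathcal J\psi_1]+\frac\chi{\lambda^3}\Big].$$
Both are $O(\varepsilon^{2.1})$. Both depend continuously on the input, by Lemma 2 and (B4).

In terms containing $q$, we may replace $x^{-2}$ by $1$ at a cost $O(\varepsilon^{4.75})$. The expectation of (B3), together with (B10) and (B11), then gives
$$\varrho-1=-(\mathbb E\Theta)'-\operatorname{Im}\frac{\mathbb E[qz]}\lambda+O(\varepsilon^{4.25})=e+d_1'+O(\varepsilon^{4.25}).$$
Likewise, (B9) for $\psi=\ell$ gives
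$$\mathbb E\Theta=(\operatorname{Im}\mathbb E\mathcal J\ell)'+\operatorname{Im}\mathbb E[q\psi_1]+O(\varepsilon^{4.25}).$$
Inserting (B12) for $\psi_1$ yields $d_1=d_2'+O(\varepsilon^{4.25})$.

Finally, $\pi R-x=x(\varrho-1)$ and $d/dt=x\,d/ds$, with $x=1+O(\varepsilon^2)$. This gives (14). ∎

## References

1. E. Montbrió, D. Pazó and A. Roxin, Phys. Rev. X **5**, 021028 (2015).
2. T. B. Luke, E. Barreto and P. So, Neural Comput. **25**, 3207 (2013).
3. E. Ott and T. M. Antonsen, Chaos **18**, 037113 (2008).
4. R. Tönjes and A. Pikovsky, Phys. Rev. E **102**, 052315 (2020).
5. B. Pietras, R. Cestnik and A. Pikovsky, Phys. Rev. E **107**, 024315 (2023).
6. P. Clusella and E. Montbrió, Phys. Rev. E **109**, 014229 (2024).
7. R. Gast, H. Schmidt and T. R. Knösche, Neural Comput. **32**, 1615 (2020).
8. A. Ferrara, D. Angulo-Garcia, A. Torcini and S. Olmi, Phys. Rev. E **107**, 024311 (2023).
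9. L. Chen and S. A. Campbell, J. Comput. Neurosci. **50**, 445 (2022).
10. B. Pietras, P. Clusella and E. Montbrió, *Low-dimensional model for adaptive networks of spiking neurons*, arXiv:2410.03657.
11. I. Ratas and K. Pyragas, arXiv:2602.09535.
12. D. Pazó and E. Montbrió, Phys. Rev. Lett. **116**, 238101 (2016).
13. Q. Cormier, E. Tanré and R. Veltz, *Hopf bifurcation in a mean-field model of spiking neurons*, Electron. J. Probab. **26** (2021).
14. O. Faugeras and R. Veltz, arXiv:2612.39891.
15. G. C. Papanicolaou, D. Stroock and S. R. S. Varadhan, *Martingale approach to some limit theorems*, Duke Turbulence Conference (1977).
16. J. C. Sprott, Phys. Lett. A **228**, 271 (1997).
17. D. Terman, SIAM J. Appl. Math. **51**, 1418 (1991).
18. T. J. Kaper and G. Kovačič, Trans. Amer. Math. Soc. **348**, 3835 (1996).
19. S. P. Hastings and W. C. Troy, Bull. Amer. Math. Soc. **27**, 298 (1992).
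20. A. J. Homburg, H. Kokubu and M. Krupa, Ergodic Theory Dynam. Systems **14**, 667 (1994).
21. V. Naudot, Ergodic Theory Dynam. Systems **16**, 1071 (1996).
22. L. Mora and M. Viana, Acta Math. **171**, 1 (1993).
23. N. Fenichel, J. Differential Equations **31**, 53 (1979); C. K. R. T. Jones, in Lecture Notes in Math. **1609** (Springer, 1995).
24. J. Palis and F. Takens, *Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations* (Cambridge University Press, 1993).
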